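# The Limits of Reconstructing an Embedded Manifold from a Random Geometric Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample $n$ points from a $d$-dimensional submanifold of Euclidean space, and join each pair independently with a probability $\mathrm p$ that strictly decreases with their Euclidean distance. Huang, Jiradilok and Mossel showed that this graph determines the Euclidean distances, the geodesic distances and the Riemannian metric, each with error $n^{-c/d}$.

We find the best possible error in all three statements, up to constant factors, for every $d\ge2$. Ignoring logarithms, when $\mathrm p(0)<1$ the three rates are $n^{-\min\{1/2,\,3/(d+3)\}}$, $n^{-4/(2d+5)}$ and $n^{-2/(d+3)}$. The lower bounds come from a twist of the manifold that changes its intrinsic geometry but leaves almost all edge probabilities exactly as they were.

## 1. Introduction

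In a random geometric graph, each vertex has a hidden position, and nearby vertices are more likely to be adjacent [Pen03]. Much of the work on inference for such graphs takes the underlying space to be known, typically a sphere or a Euclidean domain.

Huang, Jiradilok and Mossel [HJM24] considered an unknown space. In their model $G(n,M,\mu,\mathrm p)$, latent points $X_1,\dots,X_n$ are drawn independently from a measure $\mu$ on a $d$-dimensional submanifold $M\subset\mathbb R^N$. Each edge $\{v,w\}$ is then present independently with probability $\mathrm p(\|X_v-X_w\|)$. They recover all Euclidean distances $\|X_v-X_w\|$ and all geodesic distances $\mathbf d_{\rm gd}(X_v,X_w)$ with error $O(n^{-c/d})$. They also construct a Riemannian manifold that is $(1+O(n^{-c/d}))$-bi-Lipschitz to $M$. Their proof gives a constant $c<1/8$. This leaves two questions.

**Question A.** *How small can each of the three errors be made?*

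**Question B.** *The edges depend on the extrinsic geometry. Is the intrinsic geometry harder to recover?*

### 1.1. Our Results

We answer Question A up to constant factors, and this also settles Question B.

Fix $d\ge2$. Let $\mathcal M(d,\Lambda)$ be the class of pairs $(M,\mu)$ satisfying the assumptions of [HJM24] with all constants controlled by $\Lambda$ (Assumption 1 below). The ambient dimension is unrestricted. The function $\mathrm p$ is known and satisfies Assumption 2. Put
$$
\zeta=\sqrt{\frac{\log n}{n}},\qquad \tau=\frac{\log n}{n^2},\qquad \beta=\mathbf 1\{\mathrm p(0)=1\},\qquad q=2d+6-\beta .
$$

We say that a task has **optimal rate** $\varepsilon$ if, for every $\Lambda$ above a constant $\Lambda_0(d)$, there are $c,C>0$ depending only on $(d,\Lambda,\mathrm p)$ such that the following hold for all large $n$.

- Some estimator has error at most $C\varepsilon$ with probability at least $1-1/n$, for every $(M,\mu)\in\mathcal M(d,\Lambda)$.
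- Every estimator has error at least $c\varepsilon$ with probability at least $1/3$, for some $(M,\mu)\in\mathcal M(d,\Lambda)$ with $M\subset\mathbb R^{d+3}$.

These are minimax statements, so the hard manifold may depend on $n$.

**Theorem 1.1.** *For estimating the Euclidean distances, with error $\max_{v,w}\big|\hat\rho(v,w)-\|X_v-X_w\|\big|$, the optimal rate is*
$$\varepsilon_{\rm euc}=\zeta+\tau^{3/q}.$$
*It is attained in polynomial time.*

**Theorem 1.2.** *For estimating the geodesic distances, with error $\max_{v,w}|\hat{\mathbf d}(v,w)-\mathbf d_{\rm gd}(X_v,X_w)|$, the optimal rate is*
$$\varepsilon_{\rm gd}=\zeta+\tau^{2/(q-1)}.$$
*It is attained in polynomial time by the path metric of a weighted graph on $[n]$.*

**Theorem 1.3.** *Consider estimators that output a Riemannian manifold $\widehat M$. Let the error be the infimum of those $t$ for which there is a bijection $\widehat M\to M$ that is $(1+t)$-bi-Lipschitz for the geodesic distances. The optimal rate is*
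$$\varepsilon_{\rm Lip}=\tau^{2/q}.$$
*In the upper bound the bijection is a diffeomorphism.*

For $\mathrm p(0)<1$ the rates are as follows, up to logarithms.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Euclidean distances | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/(d+3)}$ |
| Geodesic distances | $n^{-4/9}$ | $n^{-4/11}$ | $n^{-4/(2d+5)}$ |
| Riemannian metric | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-2/(d+3)}$ |

So, as $d\to\infty$, the best constant $c$ tends to $3$ for the extrinsic task and to $2$ for the intrinsic ones. Geodesic distances are polynomially harder than Euclidean ones, except when $d=2$ and $\mathrm p(0)=1$.

**Remark 1.4.** The scale $n^{-1/d}$ is suggested as a target in [HJM24, §11]. Both kinds of distance can be estimated more accurately than this when $d\ge3$. For geodesic distances on surfaces with $\mathrm p(0)<1$, it cannot be reached.

**Remark 1.5.** In [HJM24, §10], a Euclidean error $\delta$ leads to a geodesic error $\delta^{2/3}$. For $d\ge4$ we have $\varepsilon_{\rm Lip}\asymp\varepsilon_{\rm euc}^{2/3}$, so this loss is unavoidable for the metric. For geodesic distances, part of it can be avoided.

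### 1.2. Related Work

The best previous accuracy we know for this model follows from [HJM26b]. That paper treats general metric measure spaces by exhaustive search and gives Euclidean error $(\log n/n)^{1/(d+2)}$. Its matching lower bound uses finite metric spaces and does not apply to manifolds.

There is a companion model in which the edges depend on geodesic distance. For it, up to logarithms, [HJM25] proves an upper bound $n^{-1/(d+2)}$ and a lower bound $n^{-6/(d+2)}$, and [HJM26a] improves the upper bound to $n^{-2/(d+5)}$. Fefferman, Marty and Ren [FMR25] allow an unknown link function. When the points themselves are observed, minimax estimation of geodesic distances is studied in [AC20, ABL23].

Several of our tools come from elsewhere.

- The twist has the form of Nash's spiral perturbation [Nas54]. We use it within standard testing arguments [Tsy09].
- Our first, coarse estimate compares common-neighbor counts as in [ZLZ17, FMR25].
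- Local coordinates from almost orthogonal clusters come from [HJM24, HJM25].
- We use the double-centering identity of classical multidimensional scaling, a one-step correction in the style of Le Cam, and Smolyak's pairing of coarse with fine scales [Smo63].
- As in [HJM24], the last step from distances to a smooth manifold relies on the work of Fefferman and coauthors, here [FIKLN20].

### 1.3. Proof Sketch

This subsection is informal. We take $\beta=0$ and omit logarithms.

*Hidden twists.* Raise a bump of width $h$ and height $h^2$ in a new complex coordinate, and multiply it by a phase that turns at frequency of order $1/h$. The curvature stays bounded. A point outside the bump sees only the modulus of the new coordinate, so its distances do not depend on the phase. Inside the bump, the phase changes chords by $h^3$ and the metric by $h^2$.

Only $(nh^d)^2$ pairs lie inside, so the twist is undetectable when $n^2h^{2d+6}\lesssim1$. To change a geodesic distance by $h^2$, we twist a whole tube of width $h$. This affects $1/h$ times as many nearby pairs, and the condition becomes $n^2h^{2d+5}\lesssim1$.

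*Barycenters in place of centers.* The points of a cluster of radius $h$ are at distance about $h$ from its center, but its barycenter is within $h^2$ of $M$. Squared distances between barycenters are exact linear combinations of squared distances between latent points. After linearizing $\mathrm p$, we can therefore estimate them by averaging edges.

*Paths.* Along a fixed path of barycenters, the errors of the steps partly cancel. The difficulty is that a shortest-path search can select favorable errors. We show that leaving the true geodesic costs as much as such a selection can gain.

### 1.4. Structure of the paper

1. Section 2 gives the assumptions and conventions.
2. Section 3 proves all the lower bounds.
3. Sections 4 and 5 construct coordinates and barycenters.
4. Sections 6, 7 and 8 prove the upper bounds in Theorems 1.1, 1.2 and 1.3.
5. Section 9 lists open problems.

## 2. Definitions and Parameters

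### 2.1. Random Graph Model

**Assumption 1.** A pair $(M,\mu)$ belongs to $\mathcal M(d,\Lambda)$ if $M$ is a smooth, compact, connected $d$-dimensional submanifold without boundary of some $\mathbb R^N$, $\mu$ is a probability measure on $M$, and:

1. the second fundamental form of $M$ has norm at most $\Lambda$;
2. $M\cap B(x,r)$ is connected for all $x\in M$ and $r\le1/\Lambda$;
3. $\mu(B(x,r))\ge r^d/\Lambda$ for all $x\in M$ and $r\le 1/\Lambda$.

**Assumption 2.** The function $\mathrm p:[0,\infty)\to[0,1]$ is smooth and $\mathrm p'<0$ on $[0,\infty)$.

Constants $c,C>0$, including those in $O(\cdot)$, depend only on $(d,\Lambda,\mathrm p)$ and may change from line to line. We always take $n$ large. Running times count arithmetic operations and evaluations of $\mathrm p$, $\mathrm p'$ and $\mathrm p^{-1}$. We write $A$ for the adjacency matrix, $N(v)$ for the neighborhood of $v$, and $B_r$ for the ball of radius $r$ about $0\in\mathbb R^d$. On bounded intervals,
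$$ct^\beta\le \mathrm p(t)(1-\mathrm p(t))\le Ct^\beta. \tag{1}$$

We use three standard consequences of Assumption 1.

- **(G1)** For $x\in M$, the set $M\cap B(x,c)$ lies in the image of a graph chart $\psi_x(u)=x+u+f_x(u)$ of $M$, defined for $u\in T_xM$ with $\|u\|<2c$. Here $f_x(u)\perp T_xM$, $f_x(0)=0$, $Df_x(0)=0$ and $\|D^2f_x\|\le C$.
- **(G2)** The geodesic diameter and the absolute sectional curvatures are at most $C$. The injectivity radius is at least $c$.
- **(G3)** For all $x,y\in M$, we have $\operatorname{dist}(y-x,T_xM)\le C\|x-y\|^2$ and $0\le\mathbf d_{\rm gd}(x,y)-\|x-y\|\le C\|x-y\|^3$. The nearest-point projection to $M$ is well defined and $C$-Lipschitz within distance $c$ of $M$.

For (G1), see [HJM24, Appendix A]. Fact (G2) follows from a packing argument, the Gauss equation and Klingenberg's lemma. Fact (G3) follows from (G1), (G2) and [Fed59, Theorems 4.8 and 4.18].

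### 2.2. Parameters and Events

This subsection is used only for the upper bounds. Put
$$D=\max\{d,3\},\qquad r_*=(\log^3n/n)^{1/D}.$$
Each of $\varepsilon_{\rm euc}^{1/3}$, $\varepsilon_{\rm gd}^{1/2}$ and $\varepsilon_{\rm Lip}^{1/2}$ is at least $n^{-1/(d+2)}\ge n^cr_*$. Also
$$\zeta\le\varepsilon_{\rm euc}\le\varepsilon_{\rm gd}\le C\varepsilon_{\rm Lip}.$$

Split the vertices into three nearly equal parts. We cut one part into nearly equal **blocks**, whose number depends only on $d$, and estimate distances within the union of the other two parts. Three such runs cover all pairs.

Blocks are used one at a time, and $W$ denotes the current set of unused vertices. A step that uses a block reads only pairs with an endpoint in that block. Hence, given the latent points and all earlier steps, the edges inside $W$ are still independent and have their original laws. Every concentration inequality below is applied under this conditioning. A symmetric array $\hat\rho$ computed by earlier steps is a **pilot of accuracy $e$** if
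$$\big|\hat\rho(v,w)-\|X_v-X_w\|\big|\le e\qquad\text{for all }v,w\in W.$$

"With high probability" means with probability $1-n^{-a}$, where the constant $a$ can be made as large as needed by enlarging $C$. All union bounds are over polynomially many events. By Chernoff's inequality and a net argument, with high probability every block $V$ satisfies
$$|\{u\in V: X_u\in B(x,r)\}|\ge cnr^d\qquad\text{for all }x\in M,\quad (\log^2n/n)^{1/d}\le r\le \operatorname{diam}M. \tag{2}$$
We work on this event in Sections 4–8.

## 3. Hidden twists and the lower bounds

The goal of this section is to prove the lower bounds in all three theorems.

### 3.1. The construction

Fix a smooth closed convex hypersurface $S\subset\mathbb R^{d+1}$ containing the cube $[-3,3]^d\times\{0\}$, which we identify with $[-3,3]^d$. Let $\theta_1,\dots,\theta_n$ be independent uniform points of $S$.

Let $\lambda\ge8$ be a large constant depending only on $d$, and let $c_0$ be a small constant chosen after $\lambda$. We write $C_0$ for constants that depend on $d$ but not on $\lambda$. We use two choices of a length $L$, namely $L=h$ and $L=1/\lambda$. In both cases $h$ is defined by
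$$n^2h^{q-1}L=c_0\log n. \tag{3}$$
Thus $h\asymp\tau^{1/q}$ in the first case and $h\asymp\tau^{1/(q-1)}$ in the second.

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Set
$$a(x)=\chi(x_1/L)\prod_{i=2}^d\chi(x_i/h),\qquad m=\lfloor h^{-1/4}\rfloor,\qquad z_j=\tfrac jm e_d\quad(1\le j\le m).$$
The $j$-th **box** is $z_j+(-2L,2L)\times(-2h,2h)^{d-1}$. Distinct boxes are at least $h^{1/4}/2$ apart. Define $f_0,\dots,f_m:S\to\mathbb C$, vanishing outside the boxes, by
$$f_0(x)=h^2\sum_{j=1}^ma(x-z_j),\qquad f_j(x)=\begin{cases}e^{i\lambda x_1/h}f_0(x)&\text{in box }j,\\ f_0(x)&\text{elsewhere.}\end{cases}$$
Let $M_j\subset\mathbb R^{d+3}$ be the image of $\iota_j(x)=(x,f_j(x))$. Its latent points are $\iota_j(\theta_v)$, and $\mu_j$ is their law. We write $\mathbf d_j$ for the geodesic distance of $M_j$, pulled back to $S$.

**Lemma 3.1.** *All the pairs $(M_j,\mu_j)$ lie in $\mathcal M(d,\Lambda_0)$ for some $\Lambda_0=\Lambda_0(d,\lambda)$. Moreover $(M_0,\mu_0)\in\mathcal M(d,C_0)$.*

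*Proof.* We have $\|Df_0\|\le C_0h$ and $\|D^2f_0\|\le C_0$. For $j\ge1$ the corresponding bounds are $C_0\lambda h$ and $C_0\lambda^2$. This bounds the second fundamental forms.

The maps $\iota_j$ are uniformly bi-Lipschitz, which gives the measure condition and shows that geodesic and Euclidean distances are comparable. Thus two nearby points are joined by a short geodesic. Since its curvature is bounded, the Euclidean distance from its starting point increases along it. Hence small balls meet $M_j$ in connected sets. ∎

Since $nh^d\ge n^c$, the following holds with probability $1-o(1)$. Among balls centered in $[-2,2]^d$, each ball of radius $h/(4\lambda)$ contains some $\theta_v$, and each ball of radius $h$ contains at most $C_0nh^d$ of them. We call such a sample $\theta$ **regular**.

### 3.2. The twist cannot be detected

Let $P_j$ be the joint law of $(\theta,G)$ for $M_j$.

**Lemma 3.2.** *If $c_0$ is small enough, the total variation distance between $P_0$ and $\frac1m\sum_{j=1}^mP_j$ tends to $0$.*

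*Proof.* Condition on a regular $\theta$. For a pair $x,y\in S$ at distance $\delta$, let $p_j$ be its edge probability in $M_j$, and put
$$\Delta_j=\frac{p_j-p_0}{\sqrt{p_0(1-p_0)}}.$$
Because $|f_j|=f_0$, we have $\Delta_j=0$ unless one point is in box $j$ and the other is in some box.

The squared distances of the pair in $M_j$ and $M_0$ differ by at most $C\min\{h^2\delta^2,h^4\}$, and both distances are at least $\delta$. So $|p_j-p_0|\le C\min\{h^2\delta,h^4/\delta\}$. By (1),
$$\Delta_j^2\le Ch^{6-\beta}\min\{1,h^2/\delta^2\}.$$

Fix a sample point of box $j$, and sum $\min\{1,h^2/\delta^2\}$ over the other sample points. Those in the same box contribute at most $Cnh^d\sum_{i\ge1}i^{-2}$. Those in other boxes contribute at most
$$Cnh^d\cdot m(L/h)\cdot h^{3/2}\le Cnh^{d+1/4}.$$
Box $j$ contains at most $Cnh^{d-1}L$ sample points. For $j\ne k$, the product $\Delta_j\Delta_k$ vanishes unless the pair joins boxes $j$ and $k$. By (3), with $C$ independent of $c_0$,
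$$\sum_{\rm pairs}\Delta_j^2\le Cc_0\log n,\qquad\sum_{\rm pairs}|\Delta_j\Delta_k|\le Ch^{1/4}\log n=o(1)\quad(j\ne k).$$

The likelihood ratios $\mathcal L_j$ with respect to $P_0$ satisfy $\mathbb E_0\mathcal L_j\mathcal L_k=\prod_{\rm pairs}(1+\Delta_j\Delta_k)$. Therefore
$$\mathbb E_0\Big(\frac1m\sum_j\mathcal L_j-1\Big)^2\le \frac{n^{Cc_0}}m+o(1).$$
Since $m\ge n^{1/(4q)}$, this tends to $0$ for small $c_0$, uniformly over regular $\theta$. ∎

### 3.3. The twist changes the geometry

Fix $j\ge1$ and translate so that $z_j=0$.

**Lemma 3.3.** *Suppose $x,y$ lie in the cube within $h/4$ of the first coordinate axis, with $-8L\le x_1\le-L$ and $L\le y_1\le8L$. Then*
$$\mathbf d_j(x,y)^2\ge\|x-y\|^2+\lambda^2h^2L^2 .$$

*Proof.* Consider a curve in $S$ from $x$ to $y$, and let $T$ be the closed $h/2$-neighborhood of the segment $[x,y]$. The set $T$ contains the ellipsoid with foci $x,y$ and minor semi-axes $h/2$. So a curve that leaves $T$ has length at least $(\|x-y\|^2+h^2)^{1/2}$, already in $S$. This suffices because $\lambda L\le1$.

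A curve that stays in $T$ stays in the flat cube. On the part of $T$ whose first coordinate $t$ satisfies $|t|\le L$, we have $f_j=h^2e^{i\lambda t/h}$. Lift the curve to $\mathbb R^d\times\mathbb R$ by adding the coordinate $\lambda h\max\{-L,\min\{t,L\}\}$. Its length in $M_j$ is at least the length of this lift, which is at least $(\|x-y\|^2+4\lambda^2h^2L^2)^{1/2}$. ∎

**Proposition 3.4.** *Let $\lambda$ be large and $\theta$ regular.*

*(a) If $L=h$, some pair of vertices has Euclidean distances in $M_0$ and $M_j$ that differ by at least $ch^3$.*

*(b) If $L=1/\lambda$, some pair of vertices has geodesic distances that differ by at least $ch^2$.*

*(c) If $L=h$, there is no $(1+h^2)$-bi-Lipschitz bijection from $M_j$ to $M_0$.*

*Proof.* (a) Take sample points $x,y$ within $h/(4\lambda)$ of $0$ and $(\pi h/\lambda)e_1$. Then $\|x-y\|\le h$ and $f_0(x)=f_0(y)$, while $|f_j(x)-f_j(y)|^2\ge2h^4$.

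(b) Take sample points $x,y$ within $h/4$ of $\mp2Le_1$. The straight segment gives
$$\mathbf d_0(x,y)^2\le(1+C_0h^2)\|x-y\|^2\le\|x-y\|^2+C_0h^2/\lambda^2.$$
Lemma 3.3 gives $\mathbf d_j(x,y)^2\ge\|x-y\|^2+h^2$. For large $\lambda$ the squares differ by at least $h^2/2$.

(c) For a quadrilateral in a metric space, consider the sum of the squared diagonals divided by the sum of the squared sides. This ratio is at most $1$ in Euclidean space. By (G3) and Lemma 3.1, it is at most $1+C_0h^2$ for every quadrilateral in $M_0$ of diameter at most $20h$.

In $M_j$, take the square with vertices $\pm8he_1$ and $\pm8he_2$. Its sides avoid the boxes and have length $8\sqrt2h$. Both diagonals have length at least $16h$, and Lemma 3.3 applies to the first. So its ratio is at least $1+\lambda^2h^2/512$. A $(1+h^2)$-bi-Lipschitz map changes the ratio by a factor of at most $(1+h^2)^4$. This is a contradiction for large $\lambda$. ∎

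### 3.4. Proof of the lower bounds

*Step 1. The terms involving $\tau$.* Take $\varepsilon$ to be a small multiple of $\tau^{3/q}$, $\tau^{2/(q-1)}$ or $\tau^{2/q}$, according to the task, and take the corresponding $L$ from Proposition 3.4. Given an estimator, let $\mathcal E_j$ be the event that its output has error less than $\varepsilon$ with respect to $M_j$. For regular $\theta$ and $j\ge1$, the events $\mathcal E_0$ and $\mathcal E_j$ are disjoint. Lemma 3.2 then gives
$$P_0(\mathcal E_0)+\frac1m\sum_{j=1}^mP_j(\mathcal E_j)\le1+o(1).$$
So the estimator fails with probability at least $1/2-o(1)$ on one of the manifolds.

*Step 2. The term $\zeta$ in Theorems 1.1 and 1.2.* Take $M=S$ with the uniform measure. Choose $\delta\in[c_1\zeta,2c_1\zeta]$ with $1/\delta$ an even integer, where $c_1$ is small. Cut $[0,1)^d$ into slabs of width $\delta$ in the first coordinate. Let $T$ be the measure-preserving involution that exchanges the slabs in consecutive pairs by translation.

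Condition on $I=\{v:\theta_v\in[0,1)^d\}$, which has size at least $cn$ with probability $1-o(1)$. Choose $J\in I$ uniformly, and obtain $\theta'$ from $\theta$ by applying $T$ to $\theta_J$. Then $\theta'$ has the same conditional law as $\theta$ and is independent of $J$.

The mutual information between $J$ and $(\theta',G)$ is at most the expected Kullback–Leibler divergence between the laws of the graph given $\theta$ and given $\theta'$. By (1), this is at most
$$C\delta^2\,\mathbb E\sum_{u\ne J}\|\theta'_J-\theta'_u\|^{-\beta}\le Cn\delta^2,$$
where we used $d\ge2$. For small $c_1$, Fano's inequality shows that $J$ cannot be recovered from $(\theta',G)$ with probability above $1/2$.

With probability $1-o(1)$ some vertex $w$ has $\theta_w\in[-2,-1]\times[0,1]^{d-1}$. For $v\in I$, both the Euclidean and the geodesic distance from $v$ to $w$ equal $\|\theta_v-\theta_w\|$. This agrees with $\|\theta'_v-\theta'_w\|$ when $v\ne J$, and differs from it by at least $c\delta$ when $v=J$. An estimate with error below $c\delta/2$ therefore identifies $J$, so such an estimate has probability at most $1/2+o(1)$. ∎

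## 4. Coarse distances and local coordinates

We now turn to the upper bounds. This section produces a first pilot, and then local coordinates of accuracy $O(\zeta)$.

**Lemma 4.1.** *Using two blocks, one can compute with high probability a pilot of accuracy $n^{-1/(3D(d+2))}$.*

*Proof.* Call the blocks $V_1$ and $V_2$. For $v\notin V_1$, let $f_v=(\mathrm p(\|X_v-X_u\|))_{u\in V_1}$, and use the inner product that averages over $V_1$. By Hoeffding's inequality, for all distinct $v,z\notin V_1$,
$$K(v,z):=\frac{|N(v)\cap N(z)\cap V_1|}{|V_1|}=\langle f_v,f_z\rangle+O(\zeta).$$
Put $\Delta(v,w)=\max_{z\notin V_1\cup\{v,w\}}|K(v,z)-K(w,z)|$. With $\delta=\|X_v-X_w\|$, we claim that
$$c\delta^{d+2}-Cr_*\le\Delta(v,w)\le C(\delta+\zeta).$$
The upper bound holds because $\mathrm p$ is Lipschitz on bounded intervals. For the lower bound, test with one vertex within $r_*$ of $X_v$ and one within $r_*$ of $X_w$, and subtract. This gives $2\Delta(v,w)\ge\|f_v-f_w\|^2-Cr_*$. Moreover $f_v-f_w\ge c\delta$ at the vertices in $B(X_v,\delta/4)$. If $\delta\ge r_*$, these form at least a fraction $c\delta^d$ of $V_1$ by (2). If $\delta<r_*$, the lower bound is trivial.

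Let $t=n^{-1/(2D)}$ and $U_v=\{u\in V_2:\Delta(u,v)\le t\}$. Then $|U_v|\ge cnt^d\ge c\sqrt n$, and the latent points of $U_v$ lie within $Ct^{1/(d+2)}$ of $X_v$. Hence, for all unused $v,w$,
$$|N(w)\cap U_v|/|U_v|=\mathrm p(\|X_v-X_w\|)+O(t^{1/(d+2)}).$$
Clip this number to $\mathrm p([0,C])$, where $C$ bounds the diameter, and apply $\mathrm p^{-1}$. Use one ordering of each pair. ∎

**Lemma 4.2.** *There is a constant $r_0\in(0,1)$ with the following property. Using one more block, one can compute for each $o\in W$ a set $W_o\subset W$ containing $o$, and coordinates $s^o_v\in B_{4r_0}$ for $v\in W_o$, with $s^o_o=0$. With high probability there are maps $\phi_o:B_{4r_0}\to M$ such that:*

*(a) $\|D\phi_o\|+\|D^2\phi_o\|\le C$ and $\|\phi_o(s)-\phi_o(s')\|\ge c\|s-s'\|$;*

*(b) $\phi_o(B(s,t))\supset M\cap B(\phi_o(s),ct)$ whenever $B(s,t)\subset B_{4r_0}$;*

*(c) $W_o$ contains every $v\in W$ with $X_v\in\phi_o(B_{3r_0})$, and $\|X_v-\phi_o(s_v^o)\|\le C\zeta$ for $v\in W_o$.*

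*Proof.* Choose a small constant $\eta$, and then a constant $a$ much smaller than $\eta$. In the new block, find $o_1,\dots,o_d$ with
$$|\hat\rho(o,o_k)-a|\le\eta a,\qquad|\hat\rho(o_k,o_l)-\sqrt2a|\le\eta a\quad(k\ne l).$$
They exist by (G1) and (2). The unit vectors $\mathbf e_k$ pointing from $X_o$ to $X_{o_k}$ have mutual inner products $O(\eta)$ and lie within $O(a)$ of $T_{X_o}M$.

Let $U_k$ consist of the vertices $u$ of the block with $\hat\rho(u,o_k)\le\eta a$. Then $|U_k|\ge cn$. Define $F:\mathbb R^N\to\mathbb R^d$ and $\hat F:W\to\mathbb R^d$ by
$$F_k(x)=\frac1{|U_k|}\sum_{u\in U_k}\mathrm p(\|x-X_u\|),\qquad\hat F_k(v)=\frac{|N(v)\cap U_k|}{|U_k|}.$$
With high probability $\hat F(v)=F(X_v)+O(\zeta)$ for all unused $v$.

We have $\nabla F_k(X_o)=|\mathrm p'(0)|(\mathbf e_k+O(\eta+a))$, so $D(F\circ\psi_{X_o})(0)$ has a bounded inverse. The first two derivatives of $F$ are bounded in operator norm on $B(X_o,a/2)$, independently of $N$. Apply the quantitative inverse function theorem. For suitable constants $c_1$ and $r_0$, the map $F-\hat F(o)$ is a bi-Lipschitz diffeomorphism from $M\cap B(X_o,c_1)$ onto a set containing $B_{5r_0}$. Its inverse $\phi_o$ has two bounded derivatives and maps $B_{5r_0}$ into $B(X_o,c_1/3)$.

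Now take $s^o_v=\hat F(v)-\hat F(o)$ and $W_o=\{v\in W:\hat\rho(o,v)\le c_1/2,\ \|s_v^o\|<4r_0\}$. ∎

The algorithm does not know the maps $\phi_o$. They appear only in the analysis.

## 5. Barycenters of clusters

For a signed measure $\alpha$ on the vertices, put $b(\alpha)=\sum_u\alpha_uX_u$. We first construct measures whose barycenters approximate prescribed points of $M$. We then estimate inner products of the vectors $b(\alpha)$. Let $V\subset W$ be the block about to be used, and put $r_1=r_0/\sqrt d$.

**Lemma 5.1.** *For $o\in W$, $s\in B_{2r_0}$ and $r_*\le r\le r_1$, one can compute from the coordinates a probability measure $\omega=\omega^o_{s,r}$ on $\{u\in V\cap W_o:\|s^o_u-s\|_\infty<r/2\}$ with*
$$\|\omega\|_\infty\le\frac C{nr^d},\qquad\|b(\omega)-\phi_o(s)\|\le C(r^2+\zeta).$$

*Proof.* Divide the cube of side $r$ centered at $s$ into its $2^d$ open orthants. By Lemma 4.2 and (2), each orthant contains the coordinates of at least $cnr^d$ vertices of $V$. The $2^d$ coordinate averages lie one in each orthant, so $s$ is a convex combination of them. Let $\omega$ be the same combination of the $2^d$ uniform measures. Then $\sum_u\omega_us_u^o=s$, and Taylor's formula for $\phi_o$ gives the claim. ∎

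We also need a version that varies continuously with $s$. For $s\in B_{r_0}$, set
$$\pi^o_s=\sum_{z\in r\mathbb Z^d}\Psi_z(s)\,\omega^o_{z,r},\qquad\Psi_z(s)=\prod_{i=1}^d\Big(1-\frac{|s_i-z_i|}r\Big)_+ . \tag{4}$$
For fixed $o$, the measures $\omega^o_{z,r}$ have disjoint supports. Since $\sum_z\Psi_z(s)=1$ and $\sum_z\Psi_z(s)z=s$, we have, whenever $\zeta\le Cr^2$,
$$b(\pi^o_s)=\phi_o(s)+O(r^2). \tag{5}$$
The map $s\mapsto b(\pi^o_s)$ is $C$-Lipschitz, because its values at adjacent grid points differ by $O(r)$.

Now let $\hat\rho$ be a pilot of accuracy $e\le1$. Put $Y_{uu}=0$, and for $u\ne v$ put
$$Y_{uv}=\hat\rho^{\,2}+2\hat\rho\,\frac{A_{uv}-\mathrm p(\hat\rho)}{\mathrm p'(\hat\rho)},\qquad\text{where }\hat\rho=\hat\rho(u,v).$$
If $\rho=\|X_u-X_v\|$, Taylor's formula gives $\mathbb EY_{uv}=\hat\rho^{\,2}+2\hat\rho(\rho-\hat\rho)+O(e^2)$. Using (1), for any $R\ge\max\{\rho,e\}$ we get
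$$\mathbb EY_{uv}=\rho^2+O(e^2),\qquad|Y_{uv}-\mathbb EY_{uv}|\le CR,\qquad\operatorname{Var}Y_{uv}\le CR^{2+\beta}. \tag{6}$$
For measures $\alpha$ on $V$ and $\alpha'$ on $W$, both of total mass zero, define
$$Q(\alpha,\alpha')=-\frac12\sum_{u,v}\alpha_u\alpha'_vY_{uv}.$$

**Lemma 5.2.** *Let $\alpha,\alpha'$ be determined by earlier steps. Suppose the latent points in the union of their supports have diameter at most $R$, where $R\ge e$. Suppose also that $\|\alpha\|_1\|\alpha'\|_1\le a$ and $\|\alpha\|_\infty\|\alpha'\|_\infty\log n\le a\nu$. Then, with high probability,*
$$|Q(\alpha,\alpha')-\langle b(\alpha),b(\alpha')\rangle|\le Ca\big(e^2+R\sqrt{R^\beta\nu}+R\nu\big).$$

*Proof.* Since both masses vanish,
$$-\frac12\sum_{u,v}\alpha_u\alpha'_v\|X_u-X_v\|^2=\langle b(\alpha),b(\alpha')\rangle.$$
By (6), the bias is $O(ae^2)$. The centered part of $Q$ is a sum of independent terms indexed by unordered pairs. Each term is at most $CRa\nu/\log n$ in absolute value, and the total variance is at most $CR^{2+\beta}a^2\nu/\log n$. Apply Bernstein's inequality. ∎

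## 6. Euclidean distances and the proof of Theorem 1.1

The main step is the following refinement.

**Proposition 6.1.** *Let $\varepsilon_{\rm euc}^{1/3}\le h\le n^{-c}$. From a pilot of accuracy $h^2$ and one block, one can compute with high probability a pilot of accuracy $Ch^3$.*

*Proof of the upper bound in Theorem 1.1.* Apply Lemmas 4.1 and 4.2. Proposition 6.1 turns accuracy $e$ into accuracy $C\max\{e^{3/2},\varepsilon_{\rm euc}\}$. After a number of rounds depending only on $d$, the accuracy is $C\varepsilon_{\rm euc}$. Every step takes polynomial time. ∎

*Proof of Proposition 6.1.* We have $\zeta\le h^3$ and
$$\tau h^{-2D}\le h^{6-\beta}. \tag{7}$$
For $d\ge3$, (7) says that $h^q\ge\tau$. For $d=2$, it follows from $h^{12}\ge\zeta^4\ge\tau$.

Fix $v,w\in W\setminus V$. If $v\in W_w$, put
$$s=s_v^w,\qquad Z=\phi_w(s)-\phi_w(0),\qquad\rho=\|s\|+h^3.$$
Otherwise $\|X_v-X_w\|\ge c$, and we put $Z=X_v-X_w$ and $\rho=1$. In both cases $\rho$ is known, $\rho\asymp\|Z\|+h^3$, and $Z=X_v-X_w+O(\zeta)$. It suffices to estimate $\|Z\|^2$ with error $O(\rho h^3)$. The square root of the positive part of that estimate then has error $O(h^3)$.

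*Step 1. Approximations of $Z$ at every scale.* For $r<r_*$, let $\alpha_r$ be the unit mass at $v$ minus the unit mass at $w$. For $r_*\le r\le r_1$, let
$$\alpha_r=\begin{cases}\omega^v_{0,r}-\omega^w_{0,r},&r\le\rho,\\[2pt] \dfrac\rho r\big(\omega^w_{rs/\rho,\,r}-\omega^w_{0,r}\big),&r>\rho.\end{cases}$$
The second case occurs only when $v\in W_w$. With $R=\max\{r,\rho\}$, Lemma 5.1 gives, for $r\ge r_*$,
$$\|\alpha_r\|_1\le\frac{2\rho}R,\qquad\|\alpha_r\|_\infty\le\frac{C\rho}{Rnr^D},\qquad\|b(\alpha_r)-Z\|\le\frac{C\rho}R(r^2+\zeta). \tag{8}$$
For the last bound when $r>\rho$, compare both $b(\alpha_r)$ and $Z$ with $D\phi_w(0)s$. For every $t\le r_1$, including $t<r_*$, we have
$$\|\alpha_t\|_1\le2,\qquad\|\alpha_t\|_\infty\le\frac{C\kappa_t}{nt^D},\qquad\|b(\alpha_t)-Z\|\le C(t^2+\zeta), \tag{9}$$
where $\kappa_t=\log^3n$ if $t<r_*$, and $\kappa_t=1$ otherwise.

*Step 2. The estimator.* Let $H=h\max\{1,\rho/h\}^{1/5}$, and let $J$ be maximal with $2^JH\le r_1$. For $0\le j\le J$, put
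$$H_j=2^jH,\qquad R_j=\max\{H_j,\rho\},\qquad t_j=\frac{h^2}{H_j}\Big(\frac{R_j}h\Big)^{2/5}.$$
Then $t_0=H$, $t_j\le H_j$ and $h/R_j\le2^{-j}$. Let $\gamma_j=\alpha_{H_j}-\alpha_{H_{j+1}}$ for $j<J$, and $\gamma_J=\alpha_{H_J}$, so that $\sum_j\gamma_j=\alpha_H$. Our estimate of $\|Z\|^2$ is
$$T=2\sum_{j=0}^JQ(\gamma_j,\alpha_{t_j})-Q(\alpha_H,\alpha_H).$$

*Step 3. The approximation error.* Let $T^\circ$ be the same expression with each $Q$ replaced by the true inner product. Expanding the square gives
$$\|Z\|^2-T^\circ=\|Z-b(\alpha_H)\|^2+2\sum_j\langle b(\gamma_j),Z-b(\alpha_{t_j})\rangle .$$
By (8) and $\zeta\le H_j^2$, we have $\|b(\gamma_j)\|\le C\rho H_j^2/R_j$. For $j=J$ this uses $H_J\asymp R_J\asymp1$. Also $\|Z-b(\alpha_H)\|^2\le C\rho H_0^2t_0^2/R_0$. Hence, by (9),
$$\big|\|Z\|^2-T^\circ\big|\le C\sum_j\frac{\rho H_j^2}{R_j}(t_j^2+\zeta)\le C\rho h^3\sum_j\Big(\frac h{R_j}\Big)^{1/5}+C\rho\zeta\le C\rho h^3.$$

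*Step 4. The statistical error.* Apply Lemma 5.2 to $(\gamma_j,\alpha_{t_j})$ with $e=h^2$, $R=CR_j$, $a=C\rho/R_j$ and
$$\nu=\frac{\kappa_{t_j}\tau}{(H_jt_j)^D}\le\kappa_{t_j}h^{6-\beta}\Big(\frac h{R_j}\Big)^{6/5}\le Ch^{6-\beta}\Big(\frac h{R_j}\Big)^{11/10}.$$
The first inequality uses (7) and $D\ge3$. For the second, note that $t_j<r_*$ forces $h^2/H_j<r_*$. Then $R_j/h>h/r_*\ge n^c$, which absorbs the logarithm.

The error in $Q(\gamma_j,\alpha_{t_j})$ is therefore at most
$$C\rho h^3(h/R_j)^{1/20}\le C\rho h^32^{-j/20}.$$
The term $Q(\alpha_H,\alpha_H)$ obeys the bound for $j=0$. Summing gives $|T-T^\circ|\le C\rho h^3$. ∎

## 7. Geodesic distances and the proof of Theorem 1.2

In this section $r=\varepsilon_{\rm gd}^{1/2}$, so that
$$\zeta\le r^2,\qquad\tau r^{-2d}\le r^{5-\beta}. \tag{10}$$
Section 6 provides a pilot $\hat\rho$ of accuracy $Cr^2$. We first treat pairs within a small constant distance.

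**Proposition 7.1.** *For a small enough constant $\ell_0>0$, using one block, one can estimate $\mathbf d_{\rm gd}(X_v,X_w)$ with error $Cr^2$ for all unused $v,w$ with $\hat\rho(v,w)\le\ell_0$, with high probability.*

We need the following consequence of generic chaining and the majorizing measure theorem [Ver18, Theorems 8.5.5 and 8.6.1]. Let $T$ be a finite subset of Euclidean space. Let $(\Xi(x))_{x\in T}$ be a centered process whose increments have subgaussian norm at most $K\|x-x'\|$. Then, with probability at least $1-2e^{-u^2}$,
$$\max_{x,x'\in T}|\Xi(x)-\Xi(x')|\le CK\Big(\mathbb E\max_{x\in T}\langle g,x\rangle+u\operatorname{diam}T\Big), \tag{11}$$
where $g$ is a standard Gaussian vector.

*Proof of Proposition 7.1.* If $\hat\rho(v,w)\le r$, return $\hat\rho(v,w)$, which is accurate by (G3). Otherwise let $m=\lceil\hat\rho(v,w)/r\rceil$. Write $\phi=\phi_w$, and write $\pi_s=\pi^w_s$ for the measures (4) at scale $r$.

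A **path** is a sequence $x=(x_0,\dots,x_m)$ with $x_0=0$, $x_m=s^w_v$, intermediate points in $r^2\mathbb Z^d\cap B_{r_0}$, and steps of length at most $C_1r$. Define
$$\hat E(x)=m\sum_{i=1}^mQ(\pi_{x_i}-\pi_{x_{i-1}},\,\pi_{x_i}-\pi_{x_{i-1}}).$$
Dynamic programming finds $\min_x\hat E(x)$ in polynomial time. We return the square root of its positive part.

Let $\gamma:[0,1]\to M$ be a constant-speed minimizing geodesic from $\phi(0)$ to $\phi(s^w_v)$, and let $\ell$ be its length. Then
$$\ell=\mathbf d_{\rm gd}(X_v,X_w)+O(\zeta),\qquad\ell\le2\ell_0,\qquad\ell/2\le mr\le3\ell.$$
It suffices to show that
$$\min_x\hat E(x)=\ell^2+O(\ell r^2). \tag{12}$$

Let $x^\circ$ be obtained by rounding the intermediate points $\phi^{-1}(\gamma(i/m))$ to the grid. It is a path if $C_1$ is large and $\ell_0$ is small, and it satisfies $\|x_i^\circ-x_j^\circ\|\ge cr|i-j|$. For any path, put
$$\Delta_i=x_i-x_i^\circ,\qquad R(x)^2=m\sum_i\|\Delta_i-\Delta_{i-1}\|^2.$$
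By Cauchy–Schwarz,
$$\|\Delta_i-\Delta_j\|\le R(x)\sqrt{|i-j|/m}. \tag{13}$$
The constants in the steps below do not depend on $\ell_0$.

*Step 1. Leaving the geodesic has a cost.* Let $y:[0,1]\to\mathbb R^N$ be the piecewise linear curve with $y(i/m)=b(\pi_{x_i})$, and let $E(x)=\int_0^1\|y'\|^2$. This is the quantity that $\hat E(x)$ estimates. We claim that
$$E(x^\circ)\le\ell^2+C\ell r^2,\qquad E(x)\ge\ell^2+c_2R(x)^2-C\ell r^2 \tag{14}$$
for a constant $c_2>0$ and all paths $x$.

Put $U=y-\gamma$ and $I(x)=\int_0^1\|U'\|^2$. Integration by parts gives
$$E(x)=\ell^2+I(x)+2\big[\langle\gamma',U\rangle\big]_0^1-2\int_0^1\langle\gamma'',U\rangle .$$
By (5), $U(0)$ and $U(1)$ are $O(r^2)$, so the boundary term is $O(\ell r^2)$. Every point $y(t)$ is within $Cr^2$ of $M$. The vector $\gamma''$ is normal to $M$ and has length at most $\Lambda\ell^2$. Hence, by (G3),
$$|\langle\gamma'',U\rangle|\le C\ell^2(\|U\|^2+r^2)\le C\ell^2(I(x)+r^2).$$
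For small $\ell_0$ we conclude that
$$|E(x)-\ell^2-I(x)|\le\tfrac12I(x)+C\ell r^2.$$
For the path $x^\circ$ we have $\|U'\|\le C(mr^2+\ell^2/m)$, so $I(x^\circ)\le C\ell^2r^2$. This proves the first part of (14).

By (5) and Taylor's formula, the $i$-th steps of the curves $y$ associated with $x$ and $x^\circ$ differ by
$$D\phi(x_i)(\Delta_i-\Delta_{i-1})+O(r\|\Delta_i\|+r^2).$$
Use Lemma 4.2(a) and $\|\Delta_i\|\le R(x)$, then square and sum:
$$R(x)^2\le C\big(I(x)+I(x^\circ)\big)+C\ell^2R(x)^2+C\ell^2r^2.$$
For small $\ell_0$, this gives $R(x)^2\le CI(x)+C\ell^2r^2$, and (14) follows.

*Step 2. Independent noise variables.* Set
$$\xi_{zz'}=\sum_{u,u'}\omega^w_{z,r}(u)\,\omega^w_{z',r}(u')\,(Y_{uu'}-\mathbb EY_{uu'}).$$
Only grid points $z,z'\in r\mathbb Z^d$ within $Cr$ of each other occur together in $\hat E$. These variables are independent over unordered pairs $\{z,z'\}$, because the supports are disjoint.

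By (6) and (10), each has variance at most $Cr^7/\log n$ and summands bounded by $Cr^5/\log n$. With $\sigma=r^{7/2}/\sqrt{\log n}$, Bernstein's inequality gives
$$\mathbb P(|\xi_{zz'}|>t)\le2\exp(-ct^2/\sigma^2)\qquad(0\le t\le r^2).$$
Clip each variable to $[-r^2,r^2]$ and recenter it. The resulting variables $\tilde\xi_{zz'}$ are independent and centered, with subgaussian norm at most $C\sigma$. Clipping occurs with probability at most $2e^{-c/r^3}$, and $|\xi_{zz'}|\le C$ always. So, with high probability, for all $z,z'$,
$$\xi_{zz'}=\tilde\xi_{zz'}+O(r^4),\qquad|\tilde\xi_{zz'}|\le Cr^{7/2}.$$

The bias in (6) is also $O(r^4)$, and $m^2r^4\le C\ell r^2$. Expanding by (4), we obtain, uniformly over paths,
$$\hat E(x)=E(x)+\Xi(x)+O(\ell r^2),\qquad\Xi(x)=m\sum_{i=1}^m\langle a(x_{i-1},x_i),\tilde\xi\rangle, \tag{15}$$
where
$$a(s,s')_{zz'}=-\tfrac12\big(\Psi_z(s)-\Psi_z(s')\big)\big(\Psi_{z'}(s)-\Psi_{z'}(s')\big).$$
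The vector $a(s,s')$ has $O(1)$ nonzero entries. Each entry is bounded by $1$ and is $C/r$-Lipschitz in $(s,s')$.

*Step 3. The noise cannot repay the cost.* We show that, with high probability, every path satisfies
$$|\Xi(x)|\le c_2R(x)^2+C\ell r^2. \tag{16}$$
Every path has $|\Xi(x)|\le Cm^2r^{7/2}\le C\ell r^{3/2}$. This proves (16) when $R(x)^2>\ell r$.

Suppose now that $R(x)^2\le\ell r$. By (13),
$$\|x_i-x_j\|\ge cr|i-j|-r\sqrt{2|i-j|}.$$
So each variable $\tilde\xi_{zz'}$ occurs in only $O(1)$ steps of the path. For two such paths, viewed as vectors in $\mathbb R^{d(m+1)}$, independence gives the subgaussian bounds
$$\|\Xi(x)\|_{\psi_2}\le Cm^{3/2}\sigma,\qquad\|\Xi(x)-\Xi(x')\|_{\psi_2}\le\frac{Cm\sigma}r\|x-x'\|.$$
In particular $|\Xi(x^\circ)|\le Cm^{3/2}r^{7/2}\le C\ell r^2$ with high probability.

For $t\le\sqrt{\ell r}$, let $T_t$ be the set of paths with $R(x)\le t$. By (13), its diameter is at most $2t\sqrt m$. Summation by parts and Cauchy–Schwarz give
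$$\mathbb E\max_{x\in T_t}\sum_i\langle g_i,\Delta_i\rangle\le\frac t{\sqrt m}\,\mathbb E\Big(\sum_{j=1}^m\Big\|\sum_{i\ge j}g_i\Big\|^2\Big)^{1/2}\le t\sqrt{dm}.$$
Apply (11) with $u=C\sqrt{\log n}$. With high probability,
$$\max_{x\in T_t}|\Xi(x)-\Xi(x^\circ)|\le Cm^{3/2}r^{5/2}t\le C\sqrt\ell\,rt.$$
Use this for $t=2^{-j}\sqrt{\ell r}$, stopping once $t\le\sqrt\ell\,r$. We get
$$|\Xi(x)|\le C\ell r^2+C\sqrt\ell\,rR(x),$$
and (16) follows from the arithmetic–geometric mean inequality. Finally, (14), (15) and (16) imply (12). ∎

*Proof of the upper bound in Theorem 1.2.* Join unused vertices $v,w$ whenever $\hat\rho(v,w)\le\ell_0$. Give the edge the estimate from Proposition 7.1 plus $Cr^2$, so that its weight is at least the true geodesic distance. Let $\Gamma$ be the union of these graphs over the three runs. Its path metric is at least $\mathbf d_{\rm gd}$.

For the reverse inequality, take a run containing $v$ and $w$, and a unit-speed minimizing geodesic $\gamma$ from $X_v$ to $X_w$. If its length is at most $\ell_0/2$, then $\{v,w\}$ is an edge. Otherwise, cut it into $O(1)$ pieces with lengths in $[\ell_0/4,\ell_0/2]$. The bound (2) also holds for the unused vertices, so we may choose one within $r$ of each cut point, taking $v$ and $w$ at the ends. Consecutive chosen vertices are adjacent in $\Gamma$.

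On a piece $[t,t']$, add an affine function of time to $\gamma$ in a chart from (G1), so as to move its endpoints to the chosen latent points. This gives a curve $\gamma+U$ in $M$ with $\|U\|+\|U'\|\le Cr$. Its length is at most
$$\int_t^{t'}\Big(1+\langle\gamma',U'\rangle+\tfrac12\|U'\|^2\Big)=t'-t+\big[\langle\gamma',U\rangle\big]_t^{t'}+O(r^2),$$
by integration by parts and (G3). The boundary terms cancel when we sum over the pieces. So this path in $\Gamma$ has weight at most $\mathbf d_{\rm gd}(X_v,X_w)+Cr^2$. ∎

## 8. The Riemannian metric and the proof of Theorem 1.3

The goal of this section is to produce the input for the following result.

**Theorem 8.1** ([FIKLN20, Corollary 1.10]). *Let $M$ be a compact Riemannian $d$-manifold with $|\mathrm{Sec}|\le K$. Let $0<\delta<\delta_0(d,K)$ and $h=(\delta/K)^{1/3}$, and suppose the injectivity radius exceeds $2h$. Suppose $\tilde{\mathbf d}$ is a nonnegative function on pairs from a finite $\delta$-net of $M$ such that*

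- *$|\tilde{\mathbf d}-\mathbf d_{\rm gd}|\le\delta$ on pairs with $\mathbf d_{\rm gd}<h$, and*
- *$\tilde{\mathbf d}>h-\delta$ on all other pairs.*

*Then one can construct from $\tilde{\mathbf d}$ a smooth Riemannian manifold that admits a $(1+C(d)K^{1/3}\delta^{2/3})$-bi-Lipschitz diffeomorphism onto $M$.*

*Proof of the upper bound in Theorem 1.3.* Let $h=\tau^{1/q}$. Section 6 provides a pilot of accuracy $Ch^2$. Using one more block, form the measures $\pi^o_s$ of (4) at scale $h$, for $o\in W$ and $s\in h^3\mathbb Z^d\cap B_{r_0/2}$. Let $x(\pi)$ be the point of $M$ nearest to $b(\pi)$.

*Step 1. The points $x(\pi)$ form a $Ch^3$-net.* By (5) and (G3), the map $s\mapsto\phi_o^{-1}(x(\pi^o_s))$ is $C$-Lipschitz on $B_{r_0/2}$ and moves points by $O(h^2)$. By Brouwer's theorem, it attains every value in $B_{r_0/4}$ at a point within $O(h^2)$ of that value. The sets $\phi_o(B_{r_0/4})$ cover $M$. Rounding $s$ to the grid proves the claim.

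*Step 2. Local distances.* Consider two of the measures, $\pi=\pi^o_s$ and $\pi'$, with corresponding points $x,x'$. The pilot distance between a vertex of each support is $\|x-x'\|+O(h)$. If it exceeds a large constant times $h$, then $\|x-x'\|>h$, and we set $\tilde{\mathbf d}=h$.

Otherwise $\|x-x'\|\le Ch$. Put $\eta_k=\pi^o_{s+he_k}-\pi^o_s$ for $1\le k\le d$. By (5),
$$b(\eta_k)=h\,\partial_k\phi_o(s)+O(h^2).$$
So the span of these vectors makes an angle $O(h)$ with both $T_xM$ and $T_{x'}M$. Let $P$ be the orthogonal projection onto this span. The vectors $b(\pi)-x$ and $b(\pi')-x'$ are normal to $M$ and have length $O(h^2)$, so their projections are $O(h^3)$. Together with (G3), this gives
$$\|Pb(\pi-\pi')\|=\mathbf d_{\rm gd}(x,x')+O(h^3).$$

The left side equals $\|\mathsf G^{-1/2}\mathsf g\|$, where
$$\mathsf G_{kl}=\langle b(\eta_k),b(\eta_l)\rangle,\qquad\mathsf g_k=\langle b(\eta_k),b(\pi-\pi')\rangle.$$
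The eigenvalues of $\mathsf G$ are of order $h^2$, and $\|\mathsf g\|\le Ch^2$. Lemma 5.2, with $R=Ch$, $a=C$ and $\nu=\tau h^{-2d}=h^{6-\beta}$, estimates every entry of $\mathsf G$ and $\mathsf g$ with error $O(h^4)$. Substituting these estimates gives $\tilde{\mathbf d}=\mathbf d_{\rm gd}(x,x')+O(h^3)$.

By (G2), Theorem 8.1 now applies with a large constant $K$ and $\delta=Kh^3$. The resulting bi-Lipschitz constant is $1+Ch^2=1+C\varepsilon_{\rm Lip}$. ∎

## 9. Open Problems

1. **Low codimension.** The twist needs two coordinates that the rest of the manifold does not use. What are the optimal rates when $M$ is known to lie in $\mathbb R^{d+1}$ or $\mathbb R^{d+2}$?
2. **Higher regularity.** Our examples have bounded curvature, as Assumption 1 requires, but their third derivatives grow with $n$. How do the three rates change under uniform $C^k$ bounds?
3. **Sparse graphs.** Suppose all edge probabilities are multiplied by a factor tending to zero. What are the optimal rates, and at which average degrees can they be attained in polynomial time?
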